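# Rhythms ignited by excitation alone in coupled mixed-feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-feedback network with fixed weights and a small enough timescale ratio $\varepsilon$, the rhythm that emerges from rest copies the strictly leading eigenvector of the adjacency matrix. For a strongly connected excitatory network (nonnegative weights between distinct nodes), this rhythm is in phase. We fix $\varepsilon$ instead and ask which other rhythms excitatory networks can ignite. An out-of-phase rhythm of frequency $\omega$, whose phases cut the circle into arcs $g_j$, must satisfy $\omega^2>\varepsilon(1-\varepsilon)$, $g_j<\pi/2+\arctan(\varepsilon/\omega)$ and
$$\prod_j\Big(\cos g_j+\frac{\varepsilon}{\omega}\sin g_j\Big)>1 .$$
For $\varepsilon\le 1/11$ these conditions are also sufficient, with arbitrary amplitudes and a stable limit cycle, provided there are at most $1/\varepsilon$ nodes or $\omega\ge\sqrt\varepsilon+10\varepsilon$. The proviso cannot simply be dropped. As $\varepsilon\to0$, random phase patterns become realizable at a sharp threshold of $2\pi/\sqrt\varepsilon$ nodes. Finally, on a graph whose longest cycle has length $\ell\ge2$, rest is linearly stable up to the in-phase threshold for all excitatory weights exactly when $\varepsilon\le\sin^2(\pi/\ell)$. If also $\varepsilon\le1/11$, this stability is global.

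## I. Introduction

Mixed-feedback systems oscillate by combining fast positive feedback with slow negative feedback [2]. Juarez-Alvarez and Franci [1] introduced a network model of such systems. They showed that, when the timescale ratio $\varepsilon$ is small enough, the amplitudes and phases of the emerging rhythm are those of the leading eigenvector of the adjacency matrix. Arbitrary rhythms can then be designed by eigenvector assignment.

These designs need inhibitory edges to create phase differences, since a strongly connected excitatory network has a positive leading eigenvector. This suggests that excitation alone can only ignite in-phase rhythms. However, the smallness required of $\varepsilon$ in [1] depends on the network, whereas in a physical device $\varepsilon$ is set by the nodes. We therefore ask: *for given nodes, which rhythms can be ignited by excitatory connections alone?*

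Our first contribution is a necessary condition, in the form of a product inequality on the gaps between phases. It holds for all $0<\varepsilon<1$ and all network sizes, and it does not involve the amplitudes.

The second and main contribution is a constructive converse. For $\varepsilon\le1/11$, every rhythm that meets the condition is ignited through a supercritical Hopf bifurcation by a network with one incoming edge per node. This requires that the number of nodes be at most $1/\varepsilon$ or that the frequency be at least $\sqrt\varepsilon+10\varepsilon$. We also show that the unrestricted converse is false.

The third contribution concerns typical rhythms. For fixed $\varepsilon\le1/11$, the fraction of phase patterns ignited by nonnegative matrices tends to one as the network grows. For $\varepsilon\to0$ we locate the size at which this transition occurs.

The fourth contribution identifies the graphs on which the in-phase prediction of [1] holds for all excitatory weights. For $\varepsilon\le1/11$ we prove that, on these graphs, every trajectory converges to rest below the predicted threshold.

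The closest earlier work is the following. Rhythms have been imposed on the model of [1] by adaptive controllers [3], and phase patterns have been assigned with positive weights in Kuramoto networks [4]. It is known that adaptation can generate waves [5] and that long directed rings can destabilize higher-order agents [6]. Stewart [7] derives constraints on the phase shifts of a Hopf mode in an asymmetric ring. Our criterion resembles the secant criterion for cyclic systems [8], but it ranges over all excitatory topologies.

Our necessity proof uses the invariant polygons of Dmitriev and Dynkin [9]. Their eigenvalue bound was refined in terms of cycle length by Kellogg and Stephens [10]; see [11], [12] for versions for quadratic forms and [13] for a recent treatment of several modes. The linear part of our fourth contribution follows quickly from these bounds. Its global part uses a multiplier of Zames–Falb type [14]. To our knowledge, the characterization of the rhythms and the global statement are new.

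Sections II and III set up the notation and the model, and Section IV formulates the problem. Sections V and VI give the necessary condition and the design. Section VII treats graphs with short cycles, and Section VIII lists what remains open. Proofs are collected in the appendices.

## II. Mathematical preliminaries

A real square matrix $M$ is *Metzler* if its off-diagonal entries are nonnegative. Let $\mu(M)$ be the largest real part of its eigenvalues. By Perron–Frobenius theory, $\mu(M)$ is an eigenvalue with a nonnegative eigenvector, and $(cI-M)^{-1}$ is nonnegative for $c>\mu(M)$. If $M$ is irreducible, then $\mu(M)$ is simple and has positive left and right eigenvectors. We say that $M$ is *supported on* a digraph if, for $j\ne l$, $M_{jl}\neq0$ only when $l\to j$ is an edge.

If $\lambda$ is a simple eigenvalue of $M$, with $Mw=\lambda w$ and $u^tM=\lambda u^t$, its *participation factors* are
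$$P_j=\frac{u_jw_j}{u^tw}=\frac{\partial\lambda}{\partial M_{jj}} .$$
We write $F^\pm=\max(\pm F,0)$, and $\psi^*$ for the conjugate transpose of a vector $\psi$.

## III. Excitatory mixed-feedback networks

The model of [1] is
$$\dot x=-x-y+S(Bx),\qquad \dot y=\varepsilon(x-y),\qquad B=\alpha I+\beta A, \tag{1}$$
with $x,y\in\mathbb R^N$, $\beta>0$ and $0<\varepsilon<1$. The sigmoid $S$ acts entrywise. It is smooth and bounded, with $S(0)=0$, $0\le S'\le1=S'(0)$ and $S'''(0)<0$. In particular $S''(0)=0$.

The network is *excitatory* if $A$, or equivalently $B$, is Metzler. Self-loops may then have either sign. It is *purely excitatory* if $\alpha>0$ and $A$ is nonnegative.

Let $J_0$ be the Jacobian at the origin, and put $k=1+\varepsilon$ and $L(s)=s+1+\varepsilon/(s+\varepsilon)$. As in [1, Lemma 1], the characteristic polynomial of $J_0$ is the product, over the eigenvalues $\kappa$ of $B$, of
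$$(s+\varepsilon)(L(s)-\kappa)=s^2+(k-\kappa)s+\varepsilon(2-\kappa). \tag{2}$$
We call $\kappa$ *stable* if both roots of (2) have negative real part.

An isolated node starts oscillating at frequency $\omega_0=\sqrt{\varepsilon(1-\varepsilon)}$. With $q=\varepsilon/(\varepsilon^2+\omega^2)$,
$$L(i\omega)=k+(1-q)(i\omega-\varepsilon),\qquad 1-q=\frac{\omega^2-\omega_0^2}{\omega^2+\varepsilon^2}. \tag{3}$$
To each frequency $\omega\ge\omega_0$ we attach
$$v=\omega(1-q),\qquad \eta=\varepsilon/\omega,\qquad\gamma=\arctan\eta ,$$
so that $L(i\omega)=k+v(i-\eta)$. The values of $\eta,\gamma$ at $\omega_0$ are denoted $\eta_0,\gamma_0$. Note that $\sin^2\gamma_0=\varepsilon$.

The map $\omega\mapsto v$ is an increasing bijection from $[\omega_0,\infty)$ onto $[0,\infty)$. Let $\Omega$ be its inverse and set $d(v)=\varepsilon v/\Omega(v)$. Since $d=\varepsilon(1-q)$, this function increases strictly from $0$ towards $\varepsilon$.

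**Lemma 1.** *The number $\kappa$ is stable if and only if $k-\operatorname{Re}\kappa>d(|\operatorname{Im}\kappa|)$. If the opposite strict inequality holds, then (2) has a root with positive real part.*

The stability region thus has a corner at $\kappa=k$. Because of this corner, a complex eigenvalue can leave the region while $\mu(B)$ is still inside it.

## IV. Ignition of rhythms: problem formulation

### A. Ignited profiles

A *profile* is a vector $w\in\mathbb C^N$ with nonzero entries. Their moduli are the amplitudes and their arguments are the phases. The profile is *in phase* if all phases coincide, and *out of phase* otherwise.

**Definition 1 (Ignition).** The network *ignites* $w$ at frequency $\omega>0$ if $\pm i\omega$ are simple eigenvalues of $J_0$, all other eigenvalues have negative real part, and $w$ is the $x$-component of an eigenvector for $i\omega$.

**Lemma 2.** *Suppose that the network ignites $w$ at frequency $\omega$. Then $\omega\ge\omega_0$ and $Bw=L(i\omega)w$. The origin is exponentially stable for all smaller $\alpha$, and a Hopf bifurcation occurs as $\alpha$ increases. It is supercritical if the participation factors of the eigenvalue $L(i\omega)$ of $B$ satisfy*
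$$\operatorname{Re}\Big[\frac{L(i\omega)}{L'(i\omega)}\sum_jP_j|w_j|^2\Big]>0. \tag{4}$$
*Here $L'(i\omega)=1+qe^{2i\gamma}$ has argument in $(0,\gamma]$.*

When (4) holds we say that $w$ is *stably ignited*. A small increase of $\alpha$ then creates an attracting limit cycle. Its frequency tends to $\omega$, and its relative amplitudes and phases tend to those of $w$, as the increase tends to zero.

Our problem is to describe the pairs $(w,\omega)$ that excitatory networks ignite, and to ignite them stably.

### B. Admissible phases

A set of $m$ distinct phases cuts the circle into arcs of lengths $g_1,\dots,g_m$, listed counterclockwise and called its *gaps*. Put
$$f(g)=\cos g+\eta\sin g=\frac{\cos(g-\gamma)}{\cos\gamma},\qquad z(g)=\frac{\sin g}{\cos(g-\gamma)} .$$

**Definition 2 (Admissibility).** A set of phases is *$\eta$-admissible* if all its gaps are smaller than $\pi/2+\gamma$ and
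$$\Pi:=\prod_{j=1}^m f(g_j)>1 .$$
A profile is $\eta$-admissible if its set of phases is.

Admissibility persists when $\eta$ increases, and under small changes of $\eta$ or of the $m$ phases. The regular $m$-gon is admissible exactly when $m>\pi/\gamma$.

**Lemma 3.** *For $g,g'\in(0,\pi/2+\gamma)$,*
$$f(g+g')=f(g)f(g')\big(1-z(g)z(g')\big),\qquad \log f(g)\le\eta g-g^2/2 . \tag{5}$$
*Adding a phase to an admissible set increases $\Pi$ and preserves admissibility. Every admissible set satisfies $m>\pi/\gamma$ and $\sum_jg_j^2<4\pi\eta$.*

## V. A necessary condition on the phases

**Theorem 1.** *Let $0<\varepsilon<1$. If an excitatory network ignites an out-of-phase profile $w$ at frequency $\omega$, then $\omega>\omega_0$ and $w$ is $(\varepsilon/\omega)$-admissible.*

At onset, the phases of an excitatory network therefore either coincide or spread around the whole circle, with no gap larger than $\sqrt{4\pi\varepsilon/\omega}$. For $\varepsilon=0.01$, an out-of-phase rhythm needs at least $32$ distinct phases.

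## VI. Designing excitatory rhythmic networks

### A. The construction

Let $\omega>\omega_0$ and let $w$ be $\eta$-admissible.

1. Choose an admissible subset of the phases of $w$ with the fewest elements. For each phase in it, select one node having that phase. These are the *ring nodes*.
2. For every node $j$, let $n(j)$ be the first ring node whose phase lies strictly ahead of that of $j$. Let $\delta_j>0$ be the phase difference.
3. Let row $j$ of a matrix $C$ vanish except for
$$C_{jj}=-\cot\delta_j,\qquad C_{j,n(j)}=\frac{|w_j|}{|w_{n(j)}|\sin\delta_j}.$$
4. Set $B=kI+v(C-\eta I)$.

The network is excitatory. It consists of a directed ring that drives the remaining nodes. By construction $Cw=iw$, so $Bw=L(i\omega)w$.

Label the ring nodes $1,\dots,m$, so that $\delta_j=g_j$ are the gaps of the chosen subset. The eigenvalues of $C$ are the numbers $-\cot\delta_j$ for $j>m$, together with the roots of $p(\lambda)=1$, where
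$$p(\lambda)=\prod_{j=1}^m(\cos g_j+\lambda\sin g_j). \tag{6}$$
The difficulty is that a ring carries many waves, and a faster one might destabilize before $w$ does. The minimal choice in Step 1 is what prevents this.

**Lemma 4.** *Let $\varepsilon\le1/11$ and $\omega>\omega_0$. Let $g_1,\dots,g_m$ be the gaps of an $\eta$-admissible set with no admissible proper subset. Suppose that $m\le1/\varepsilon$ or $v\ge10\varepsilon$. Then:*

*a) $g_j<\pi/2$ for all $j$;*

*b) $|p(\eta+\tau(i-\eta))|>1$ for $1<\tau\le\tau_*:=\varepsilon/(\eta v)$;*

*c) $p'(i)\ne0$, and $\bar g:=-\arg p'(i)$ lies in $(\gamma,2\gamma)$.*

**Theorem 2.** *Let $\varepsilon\le1/11$ and $\omega>\omega_0$, and let $w$ be $(\varepsilon/\omega)$-admissible. Assume one of the following:*

- *(H1) some $(\varepsilon/\omega)$-admissible subset of the phases has at most $1/\varepsilon$ elements, which is automatic if $N\le1/\varepsilon$;*
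- *(H2) $\omega\ge\sqrt\varepsilon+10\varepsilon$.*

*Then the network constructed above stably ignites $w$ at frequency $\omega$.*

The theorem places no condition on the amplitudes, because every ring node contributes a positive term to (4).

### B. Purely excitatory networks and typical rhythms

At frequencies close to $\omega_0$ the self-loops of the design are positive as well.

**Corollary 1.** *Let $\varepsilon\le1/11$. If some set of at most $1/\varepsilon$ phases of $w$ is $\eta_0$-admissible, then a purely excitatory network stably ignites $w$. In particular, for $N\le1/\varepsilon$, an out-of-phase profile is stably ignited by a purely excitatory network if and only if it is $\eta_0$-admissible.*

**Corollary 2.** *Fix positive amplitudes and draw $N$ phases independently and uniformly. Consider the probability that some purely excitatory network stably ignites the resulting profile.*

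*a) For fixed $\varepsilon\le1/11$, it tends to $1$ as $N\to\infty$.*

*b) If $\varepsilon\to0$ and $N\sqrt\varepsilon\to c\in(0,\infty)$, it tends to $0$ for $c<2\pi$ and to $1$ for $c>2\pi$.*

Out-of-phase rhythms first become possible at about $\pi/\sqrt\varepsilon$ nodes. Just above twice that size, most rhythms are possible.

### C. Admissibility alone is not always sufficient

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are $N$ and an $\eta_0$-admissible profile in $\mathbb C^N$ that no excitatory network ignites at any frequency.*

Hence some hypothesis such as (H1) or (H2) is needed in Theorem 2.

## VII. Short cycles and global stability of rest

Fix a digraph $\mathscr G$. Let $\ell$ be the length of its longest simple directed cycle, with $\ell=2$ if no cycle is longer than two. The first ingredient is a form of the sector bounds of [10]–[12].

**Lemma 5.** *Let $\varepsilon\le\sin^2(\pi/\ell)$, let $B$ be Metzler and supported on $\mathscr G$, and let $c>\mu(B)$. There are a positive diagonal matrix $D$ and $\delta>0$ such that*
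$$\operatorname{Re}\big[(1-i\vartheta)\,\psi^*D(B-cI)\psi\big]\le-\delta|\psi|^2\qquad\text{for all }\psi\in\mathbb C^N,\ |\vartheta|\le\eta_0 .$$

A small-gain argument cannot reach the threshold $\mu(B)=k$, because $|L(i\omega)|<k$ just above $\omega_0$. The second ingredient is therefore a multiplier fitted to the corner of the stability region.

**Lemma 6.** *Let $\varepsilon\le1/11$. There are $Z_0,W_0>0$ and an integrable function $h\ge0$ such that*
$$Z(i\omega)=i\omega+Z_0+\int_0^\infty(1-e^{i\omega\tau})h(\tau)\,d\tau$$
*satisfies, for all real $\omega$,*
$$Z(i\omega)\overline{L(i\omega)}=W(\omega)\big(1-i\vartheta(\omega)\big),\qquad W(\omega)\ge W_0,\qquad \vartheta(\omega)=\frac{2\varepsilon\omega}{\omega^2+\omega_0^2}.$$

**Theorem 3.** *Let $0<\varepsilon<1$.*

*a) Suppose that $\varepsilon\le\sin^2(\pi/\ell)$, and let $B$ be Metzler and supported on $\mathscr G$. Then $J_0$ is Hurwitz if and only if $\mu(B)<1+\varepsilon$. If $B$ is irreducible and $\mu(B)=1+\varepsilon$, the network stably ignites its positive eigenvector at frequency $\omega_0$.*

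*b) If in addition $\varepsilon\le1/11$, the origin of (1) is globally asymptotically stable whenever $\mu(B)<1+\varepsilon$.*

*c) If $\varepsilon>\sin^2(\pi/\ell)$, some purely excitatory network supported on $\mathscr G$ has $\mu(B)<1+\varepsilon$ and an unstable origin.*

For excitatory networks, this makes the smallness assumption of [1] explicit, uniformly in the weights and in $N$. At $\varepsilon=0.01$, for example, it covers exactly the graphs with no cycle longer than $31$.

## VIII. Discussion

The limits of small $\varepsilon$ and large $N$ do not commute. At fixed size and with enough timescale separation, excitation ignites only in-phase rhythms. At fixed $\varepsilon\le1/11$ and large size, it ignites most rhythms. The slow negative feedback inside the nodes can thus replace inhibitory edges, provided the graph contains a cycle longer than $\pi/\arcsin\sqrt\varepsilon$.

Three questions remain open. We have no exact criterion when $N>1/\varepsilon$ and $\omega_0<\omega<\sqrt\varepsilon+10\varepsilon$, where Proposition 1 shows that a further obstruction appears. The constant $1/11$ comes from our estimates, and we do not claim that it is optimal. Finally, Theorems 1 and 2 concern the rhythm born when rest loses stability, and they do not describe rhythms far beyond that point.

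## Appendix A. Proofs of theorems

### Proof of Theorem 1

Lemmas 1 and 2 give $\mu(B)\le k$ and $\omega\ge\omega_0$. If $\omega=\omega_0$, then $w$ is an eigenvector for the simple eigenvalue $k=\mu(B)$, so it is in phase. Hence $\omega>\omega_0$. Moreover $\mu(B)<k$, since an eigenvalue $k$ of $B$ would give $J_0$ the additional eigenvalues $\pm i\omega_0$.

The Metzler matrix $C=\eta I+(B-kI)/v$ satisfies $Cw=iw$ and $\mu(C)<\eta$. Thus $\xi=(\eta I-C)^{-1}\mathbf 1$ is positive. Put $\zeta_j=w_j/\xi_j$ and $c_{jl}=C_{jl}\xi_l/\xi_j$. Then
$$\sum_{l\ne j}c_{jl}(\zeta_l/\zeta_j-1)=i-\eta+1/\xi_j . \tag{7}$$
Taking imaginary parts shows that every phase has another phase ahead of it by an angle in $(0,\pi)$. So all gaps are smaller than $\pi$, and $0$ is interior to the convex hull of the $\zeta_j$.

Let $\zeta_j$ be a vertex of this polygon, and let $Re^{iG}\zeta_j$ be the next vertex counterclockwise, with $R>0$ and $0<G<\pi$. Multiply (7) by $Re^{-iG}-1$ and take imaginary parts:
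$$Rf(G)-1=\frac{R\sin G}{\xi_j}+\sum_{l\neq j}c_{jl}\operatorname{Im}\big[(Re^{-iG}-1)(\zeta_l/\zeta_j-1)\big]. \tag{8}$$
Each term of the sum is nonnegative, because the polygon lies to the left of its edge. Hence $Rf(G)>1$, and in particular $G<\pi/2+\gamma$.

The ratios $R$ multiply to $1$ around the polygon, so $\prod f(G)>1$. The phases of the vertices are therefore admissible. By Lemma 3, so is the set of all phases. ∎

### Proof of Theorem 2

Under (H1) the ring has $m\le1/\varepsilon$ nodes. Under (H2), $v\ge\omega-\varepsilon/\omega\ge\omega-\sqrt\varepsilon\ge10\varepsilon$. So Lemma 4 applies in both cases.

*Ignition.* Let $\lambda=a+ib$, with $b\ge0$, be an eigenvalue of $C$ such that $\kappa=k+v(\lambda-\eta)$ is not stable. By Lemma 1,
$$a\ge\eta-d(vb)/v. \tag{9}$$
Recall that $d(v)=\eta v$. The eigenvalues $-\cot\delta_j$ are real and negative by Lemma 4a, so they violate (9). Thus $p(\lambda)=1$. We show that $\lambda=i$.

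- If $b=0$, then $a\ge\eta$ and $p(\lambda)\ge p(\eta)=\Pi>1$, which is impossible.
- If $0<b<1$, then $a>0$. The $j$th factor of (6) has argument in $(0,g_j)$. The arguments sum to a number in $(0,2\pi)$, which is impossible.
- If $b\ge1$ and $a>0$, every factor has modulus greater than $1$, which is impossible.
- If $b\ge1$ and $a\le0$, put $\tau=1-a/\eta\ge1$. We have $d(vb)\le\eta vb$ because $\Omega(vb)\ge\omega$, and also $d(vb)<\varepsilon$. So (9) gives $\tau\le\min(b,\tau_*)$. The modulus $|p(a+ib)|$ increases strictly with $b>0$, and $a+i\tau=\eta+\tau(i-\eta)$. By Lemma 4b, $|p(\lambda)|\ge|p(a+i\tau)|\ge1$, with equality throughout only if $b=\tau=1$.

Hence $\lambda=i$, and this eigenvalue is simple by Lemma 4c. For $\kappa=L(i\omega)$, the second root of (2) has real part $-\eta v<0$. So the network ignites $w$ at frequency $\omega$.

*Stability.* The matrix $C$ is block triangular, so $P_j=0$ off the ring. The characteristic equation of the ring has the form $\prod_j(\lambda-C_{jj})=\text{const}$. Differentiating it with respect to $C_{jj}$ gives
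$$P_j=\frac{(i+\cot g_j)^{-1}}{\sum_l(i+\cot g_l)^{-1}}=\frac{\sin g_j\,e^{-ig_j}}{p'(i)}.$$
The $j$th term of (4) therefore has argument
$$\phi_j=\arg L(i\omega)-\arg L'(i\omega)+\bar g-g_j .$$
Since $\arg L(i\omega)>0$, $\arg L'(i\omega)\le\gamma<\bar g$ and $g_j<\pi/2$, we have $\phi_j>-\pi/2$.

In the other direction, $\tan\arg L(i\omega)=v/(1+\varepsilon q)<\omega$. Also $\tan\bar g<2\eta/(1-\eta^2)<3\eta$, because $\eta^2\le1/10$. The product of the two tangents is below $3\varepsilon<1$, so $\phi_j<\arg L(i\omega)+\bar g<\pi/2$. Every ring term in (4) thus has positive real part. ∎

### Proof of Theorem 3

*a)* Apply Lemma 5 to an eigenvector of $B$ and let $c\downarrow\mu(B)$. This shows that every eigenvalue satisfies $\operatorname{Re}\kappa+\eta_0|\operatorname{Im}\kappa|\le\mu(B)$. Since $d(v)<\eta_0v$ for $v>0$, all eigenvalues other than $k$ are stable when $\mu(B)\le k$. A real eigenvalue $\kappa\ge k$ is not stable. This proves the equivalence.

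If $B$ is irreducible and $\mu(B)=k$, then $k$ is simple and contributes the roots $\pm i\omega_0$. All $P_j$ are positive and $L(i\omega_0)/L'(i\omega_0)$ has argument $-\gamma_0$, so (4) holds.

*b)* Local stability follows from a), so it remains to prove that all solutions tend to $0$. Take $D,\delta$ from Lemma 5 with $c=k$. Let $\mathcal Z$ be the operator whose symbol is given in Lemma 6:
$$(\mathcal Z\varphi)(t)=\dot\varphi(t)+Z_0\varphi(t)+\int_0^\infty h(\tau)\big(\varphi(t)-\varphi(t+\tau)\big)d\tau .$$
Put $Q(\varphi_1,\varphi_2)=\int_{\mathbb R}\varphi_1^tD\mathcal Z\varphi_2\,dt$.

*Step 1: the Zames–Falb inequality.* For every smooth compactly supported $U:\mathbb R\to\mathbb R^N$,
$$Q\big(S(U),U-S(U)\big)\ge0. \tag{10}$$
It suffices to check one coordinate. Let $R(u)=u-S(u)$, which is nondecreasing, and let $\Phi(u)=\int_0^uSR'$. The derivative term contributes $\int\frac{d}{dt}\Phi(U)\,dt=0$. The $Z_0$ term is nonnegative because $SR\ge0$. For the last term, monotonicity of $S$ and $R$ gives
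$$S(u)\big(R(u)-R(u')\big)\ge\Phi(u)-\Phi(u').$$
With $u=U(t)$ and $u'=U(t+\tau)$, the right side integrates to zero in $t$. This proves (10).

*Step 2: truncation.* Fix a solution of (1). It is bounded for $t\ge0$, because $S$ is bounded and the remaining linear system is Hurwitz. Each of its derivatives is then bounded too.

For $T>1$, let $\chi_T$ be a smooth cutoff supported in $[0,T+1]$ and equal to $1$ on $[1,T]$, with each derivative bounded independently of $T$. Define
$$Y=\chi_Ty,\qquad X=Y+\dot Y/\varepsilon,\qquad \Sigma=\dot X+X+Y,\qquad U=BX .$$
The Fourier transforms satisfy $\hat\Sigma=L(i\omega)\hat X$. On $[1,T]$ we have $X=x$ and $\Sigma=S(U)$. Hence $e=\Sigma-S(U)$ is supported in two unit intervals, and $e,\dot e$ are bounded independently of $T$. Now
$$Q(\Sigma,U-\Sigma)=Q\big(S(U),U-S(U)\big)+Q(e,U-\Sigma)-Q\big(S(U),e\big).$$
The operator $\mathcal Z$ is bounded from $W^{1,\infty}$ to $L^\infty$ and from $W^{1,1}$ to $L^1$. So the last two terms are bounded, and (10) gives $Q(\Sigma,U-\Sigma)\ge-M$ with $M$ independent of $T$.

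*Step 3: the frequency estimate.* By Parseval's identity and Lemma 6,
$$Q(\Sigma,U-\Sigma)=\frac1{2\pi}\int_{\mathbb R} W\operatorname{Re}\big[(1-i\vartheta)\hat X^*D\big(B-L(i\omega)I\big)\hat X\big]d\omega .$$
Split $B-LI=(B-kI)+(k-L)I$. Lemma 5 applies to the first part, since $|\vartheta(\omega)|\le\varepsilon/\omega_0=\eta_0$. For the second part, (3) gives
$$\operatorname{Re}\big[(1-i\vartheta)(k-L)\big]=(1-q)(\varepsilon-\vartheta\omega)=-\frac{\varepsilon(\omega^2-\omega_0^2)^2}{(\omega^2+\varepsilon^2)(\omega^2+\omega_0^2)}\le0 .$$
Therefore $W_0\delta\int_1^T|x|^2dt\le M$ for all $T$. Since $x$ is square integrable and $\dot x$ is bounded, $x\to0$. The second equation of (1) then gives $y\to0$.

*c)* Here $\ell\ge3$ and $\tan(\pi/\ell)<\eta_0$. Let $A$ have weight $1$ on the edges of a longest cycle and $0$ elsewhere, and take $\alpha=k-\beta$. Then $\mu(B)=k$, and $B$ has the eigenvalue $\kappa=k+\beta(e^{2\pi i/\ell}-1)$. It satisfies $k-\operatorname{Re}\kappa=\tan(\pi/\ell)\operatorname{Im}\kappa$.

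Since $d(v)/v\to\eta_0$ as $v\to0$, Lemma 1 shows that $J_0$ has an eigenvalue with positive real part when $\beta$ is small. This persists when $\alpha$ is slightly decreased. ∎

## Appendix B. Proofs of lemmata

### Proof of Lemma 1

By the complex Routh–Hurwitz criterion, $s^2+(a_1+ib_1)s+a_2+ib_2$ has both roots in the open left half-plane if and only if $a_1>0$ and $a_1^2a_2+a_1b_1b_2-b_2^2>0$. For (2), with $\delta=k-\operatorname{Re}\kappa$ and $v=|\operatorname{Im}\kappa|$, this reads
$$\delta>0,\qquad \delta^2(\omega_0^2+\varepsilon\delta)+\varepsilon v^2(\delta-\varepsilon)>0 .$$
The second expression increases strictly with $\delta\ge0$. At $\delta=d(v)$ it equals $\varepsilon^2(1-q)^2\big(\varepsilon-q(\varepsilon^2+\omega^2)\big)=0$, where $\omega=\Omega(v)$. This proves the first claim.

Suppose that $\kappa$ is not stable and that no root has positive real part. Then one root is some $i\omega$, so $\kappa=L(i\omega)$. The other root has real part $\operatorname{Re}\kappa-k=-\varepsilon(1-q)\le0$. Hence $|\omega|\ge\omega_0$ and $\delta=d(v)$. This proves the second claim. ∎

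### Proof of Lemma 2

The last paragraph of the preceding proof gives $\omega\ge\omega_0$. All eigenvalues of $B$ satisfy $k-\operatorname{Re}\kappa\ge d(|\operatorname{Im}\kappa|)$, so decreasing $\alpha$ makes them all stable.

The right and left eigenvectors of $J_0$ for $s=i\omega$ are $\big(w,\frac{\varepsilon}{s+\varepsilon}w\big)$ and $\big(u,\frac{-1}{s+\varepsilon}u\big)$. Here $w$ and $u$ are right and left eigenvectors of $B$ for the simple eigenvalue $\kappa=L(i\omega)$. Their pairing is $L'(i\omega)u^tw$.

From $\varepsilon+i\omega=i\sqrt{\varepsilon^2+\omega^2}\,e^{-i\gamma}$ we get $L'(i\omega)=1+qe^{2i\gamma}$. Its argument lies in $(0,\gamma]$ because $0<q\le1$. So $ds/d\alpha=1/L'(i\omega)$ has positive real part.

The vector field has no quadratic terms. Substitute $x=\zeta w+\bar\zeta\bar w$ in the cubic term $\frac16S'''(0)(Bx)^3$ and project with the left eigenvector. As in [1, Theorem 3], the coefficient of $\zeta|\zeta|^2$ in the normal form is
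$$\tfrac12S'''(0)\,|\kappa|^2\frac{\kappa}{L'(i\omega)}\sum_jP_j|w_j|^2 .$$
Under (4) its real part is negative. The Hopf theorem [15, Theorem 3.4.2] then gives a supercritical bifurcation. ∎

### Proof of Lemma 3

Expanding gives $f(g)f(g')=f(g+g')+(1+\eta^2)\sin g\sin g'$, which is the identity in (5). It shows that splitting a gap increases $\Pi$.

The function $\log f$ vanishes at $0$, has slope $\eta$ there, and has second derivative $-\sec^2(g-\gamma)\le-1$. This gives the inequality in (5), and summing it gives $\sum g_j^2<4\pi\eta$. By concavity, $\Pi>1$ implies $f(2\pi/m)>1$, that is, $2\pi/m<2\gamma$. ∎

### Proof of Lemma 4

Put $r=\sin\gamma$, so that $r^2<\varepsilon\le1/11$. Let
$$z_j=z(g_j),\qquad\Delta=2\log\Pi>0,\qquad F(z)=\log(1-2rz+z^2).$$
At $\lambda=\eta+\tau(i-\eta)$, the $j$th factor of (6) equals $f(g_j)(1+i\tau z_je^{i\gamma})$. Hence
$$E(\tau):=\log\big|p(\eta+\tau(i-\eta))\big|^2=\Delta+\sum_jF(\tau z_j).$$
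At $\tau=1$ each factor has modulus $1$. So $E(1)=0$ and $F(z_j)=-2\log f(g_j)$.

We claim that $E'(\tau)>0$ at every zero $\tau\in[1,\tau_*]$ of $E$. This implies b), because a first zero after $\tau=1$ would have $E'\le0$. Fix such a zero and put $K(z)=zF'(z)-F(z)$. Then
$$\tau E'(\tau)=\sum_jK(\tau z_j)-\Delta. \tag{11}$$

*Step 1: a bound on $F$.* The function $F$ is nonpositive on $[0,2r]$ and positive beyond. On $[0,2r]$,
$$F''(z)=\frac{2\big(1-r^2-(z-r)^2\big)}{(1-2rz+z^2)^2}\ge2(1-2r^2)\ge\frac{18}{11}. \tag{12}$$
Everywhere, $F^-\le-\log(1-r^2)\le\eta^2\le1.1\,\varepsilon$. So if $m\le1/\varepsilon$, then $\sum_jF^-(\tau z_j)\le1.1$.

Suppose instead that $v\ge10\varepsilon$. Convexity on $[0,2r]$ and $F(0)=0$ give $F^-(\tau z_j)\le\tau F^-(z_j)$. By (5), $F^-(z_j)\le2\eta g_j$. So $\sum_jF^-(\tau z_j)\le4\pi\eta\tau_*=4\pi\varepsilon/v<1.26$.

In both cases, $E(\tau)=0$ yields
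$$\sum_jF^+(\tau z_j)\le1.26-\Delta<\log4. \tag{13}$$

*Step 2: a bound on $K$.* If $z>0$ and $F(z)\le\log4$, then
$$K(z)\ge z^2\max\Big\{0,\ \frac9{11}-\frac32F^+(z)\Big\}. \tag{14}$$
For $z\le2r$ this follows from (12), since $K(z)=\int_0^zuF''(u)\,du$.

For $z>2r$, put $\rho=e^{F(z)}\in(1,4]$. Using $\log\rho\le(\rho-1)/\sqrt\rho$ and $\rho-1\le z^2$, we obtain
$$K(z)=\frac{z^2+\rho-1}{\rho}-\log\rho\ \ge\ z^2\,\frac{2-\sqrt\rho}{\rho}\ \ge0 .$$
Finally $(2-\sqrt\rho)/\rho=2e^{-F}-e^{-F/2}\ge1-\frac32F$. Indeed, the two sides agree at $F=0$, and their difference has derivative $(1-e^{-F/2})(\frac32+2e^{-F/2})\ge0$.

*Step 3: minimality.* Read indices modulo $m$. By (5), merging $g_j$ and $g_{j+1}$ multiplies $\Pi$ by $1-z_jz_{j+1}$. Suppose the result exceeded $1$. Then $f(g_j+g_{j+1})>0$, and since $g_j+g_{j+1}<\pi+2\gamma<3\pi/2+\gamma$, the merged gap would be smaller than $\pi/2+\gamma$. The smaller set would be admissible, contrary to assumption. Hence, for every $j$,
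$$z_jz_{j+1}\ge1-e^{-\Delta/2}\ge\frac{\Delta}{2+\Delta}.$$
So at least half of the indices satisfy $z_j^2\ge\Delta/(2+\Delta)$. Since $\sin^2\gamma<1/11<\sin^2(\pi/10)$, Lemma 3 gives $m\ge11$. There are thus at least six such indices.

By (13) and (14), all terms $K(\tau z_j)$ are nonnegative, and six of these indices already give
$$\sum_jK(\tau z_j)\ge\frac{\Delta}{2+\Delta}\Big(\frac{54}{11}-\frac32(1.26-\Delta)\Big)>\Delta .$$
With (11), this proves the claim and b).

*Step 4: parts a) and c).* At $\tau=1$, (13) gives $f(g_j)>1/2>\eta=f(\pi/2)$. Since $f$ decreases on $[\gamma,\pi/2+\gamma]$, this proves a).

It follows that $p'(i)=\sum_j\sin g_j\,e^{-ig_j}$ is nonzero and that $0<\bar g<\pi/2$. The claim at $\tau=1$ gives
$$0<E'(1)=2\operatorname{Re}\big[(i-\eta)p'(i)\big]=2|p'(i)|\sin(\bar g-\gamma)/\cos\gamma ,$$
so $\bar g>\gamma$. Also,
$$0<\Delta\le\sum_j\big(f(g_j)^2-1\big)=2\eta\sum_j\sin g_j\cos g_j-(1-\eta^2)\sum_j\sin^2g_j ,$$
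which says that $\tan\bar g<\tan2\gamma$. ∎

### Proof of Lemma 5

Suppose first that $B$ is irreducible, with positive left and right eigenvectors $u,\xi$ for $\mu=\mu(B)$. Put $D=\operatorname{diag}(u_j/\xi_j)$ and $\psi_j=\xi_j\zeta_j$. Then
$$\psi^*D(B-\mu I)\psi=\sum_{j\ne l}u_jB_{jl}\xi_l\,\bar\zeta_j(\zeta_l-\zeta_j).$$
The weights $u_jB_{jl}\xi_l$ have equal row and column sums at each node. They are therefore a nonnegative combination of simple cycles, each of length $n\le\ell$.

On one cycle, the discrete Fourier transform writes the sum as a nonnegative combination of the numbers $e^{i\phi}-1$, where $e^{in\phi}=1$ and $0<|\phi|\le\pi$. Here $|\phi|/2\ge\pi/\ell\ge\gamma_0$. So for $|\vartheta|\le\tan\gamma_0$,
$$\operatorname{Re}\big[(1-i\vartheta)(e^{i\phi}-1)\big]=\cos\phi-1+\vartheta\sin\phi\le0 .$$
Subtracting $(c-\mu)\psi^*D\psi$ gives the result.

In general, put $B$ in block triangular form with irreducible diagonal blocks, allowing blocks of size one. Choose $D$ on each block as above. Multiplying these choices by successive powers of a suitable constant makes the off-diagonal blocks of $D^{1/2}BD^{-1/2}$ arbitrarily small, and leaves its diagonal blocks unchanged. The strict inequality on the diagonal blocks then extends to the whole matrix. ∎

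### Proof of Lemma 6

Let $a_\pm=\sqrt\varepsilon\pm\varepsilon$ and $H(s)=(s+\varepsilon)L(s)=(s+1)(s+\varepsilon)+\varepsilon$. Then $\varepsilon<a_-$ and $H(-\varepsilon)>0$. With $r=\sqrt\varepsilon$,
$$H(-a_-)=r(2r^3-3r^2+4r-1).$$
The cubic is increasing, and at $r=1/\sqrt{11}$ it equals $(46/\sqrt{11}-14)/11<0$. Hence $H(s)=(s+s_1)(s+s_2)$, with $\varepsilon<s_1<a_-<a_+$ and $s_2>0$. Define
$$Z(s)=(s+s_2)\frac{(\varepsilon-s)(a_--s)}{(s_1-s)(a_+-s)} .$$
By this ordering of zeros and poles, the partial fraction expansion is
$$Z(s)=s+\text{const}-\frac{c_1}{s_1-s}-\frac{c_2}{a_+-s},\qquad c_1,c_2>0 .$$
This has the required form, with $h(\tau)=c_1e^{-s_1\tau}+c_2e^{-a_+\tau}$ and $Z_0=Z(0)>0$.

For $s=i\omega$ we have $\overline{L(s)}=(s_1-s)(s_2-s)/(\varepsilon-s)$. Since $a_-a_+=\omega_0^2$ and $a_+-a_-=2\varepsilon$,
$$Z\overline L=(s_2^2+\omega^2)\frac{a_--i\omega}{a_+-i\omega}=\frac{s_2^2+\omega^2}{a_+^2+\omega^2}\big(\omega^2+\omega_0^2-2i\varepsilon\omega\big).$$
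So $W=(s_2^2+\omega^2)(\omega^2+\omega_0^2)/(a_+^2+\omega^2)$, which is bounded below by a positive constant. ∎

## Appendix C. Proofs of the remaining statements

### Proof of Corollary 1

The given set remains $\eta$-admissible for $\omega$ slightly above $\omega_0$, so Theorem 2 applies under (H1). The diagonal entries of the design are $B_{jj}=k-v(\eta+\cot\delta_j)$. The $\delta_j$ lie in a fixed finite subset of $(0,\pi/2)$, and $v\to0$ as $\omega\downarrow\omega_0$. So eventually $B_{jj}>1$, and we may take $\alpha=1/2$, $\beta=1$ and $A=B-I/2$.

The converse follows from Theorem 1, since $\eta<\eta_0$. ∎

### Proof of Corollary 2

*a)* Let $n=\lfloor1/\varepsilon\rfloor\ge11$. Then $n\gamma_0>n\sqrt\varepsilon>n/\sqrt{n+1}>\pi$. So the regular $n$-gon and all its small perturbations are $\eta_0$-admissible. With probability tending to one, the random phases contain such a perturbation, and Corollary 1 applies.

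*b)* Eventually $\varepsilon\le1/11$ and $2\le N\le1/\varepsilon$. By Corollary 1, the event then coincides almost surely with $\eta_0$-admissibility.

The gaps are distributed as $2\pi X_j/\sum_lX_l$, with $X_j$ independent standard exponentials. Hence $\max_jg_j\to0$ and $N\sum_jg_j^2\to8\pi^2$ in probability. Taylor's formula gives
$$\log\Pi=2\pi\eta_0-\big(\tfrac12+o(1)\big)\sum_jg_j^2 .$$
Since $N\eta_0\to c$, we get $N\log\Pi\to2\pi(c-2\pi)$ in probability. ∎

### Proof of Proposition 1

*Step 1: a borderline ring with an unstable wave.* For $N>\pi/\gamma_0$, consider unit-amplitude profiles with one gap $g\in[2\pi/N,\pi/2+\gamma_0)$ and $N-1$ equal gaps. At $\eta=\eta_0$, the product $\Pi$ exceeds $1$ at the left endpoint and tends to $0$ at the right endpoint. Let $g_N^*$ be the first value at which $\Pi=1$. The equal gaps have $f>1$, so $g_N^*>2\gamma_0$.

Along a subsequence, $g_N^*\to g^*\in(0,\pi)$. The corresponding polynomials (6) converge locally uniformly to
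$$(\cos g^*+\lambda\sin g^*)\,e^{(2\pi-g^*)\lambda}.$$
This function has only one zero, so by Picard's theorem it takes the value $1$ infinitely often. At those points $|\operatorname{Re}\lambda|=O(\log|\lambda|)$, so one of them satisfies
$$\operatorname{Re}\lambda+\eta_0|\operatorname{Im}\lambda|>\eta_0. \tag{15}$$
By Hurwitz's theorem, we can fix $N$ such that $p(\lambda)=1$ has a root satisfying (15) when $g=g_N^*$.

*Step 2: nearly borderline networks are nearly rings.* The profiles with $g<g_N^*$ are $\eta_0$-admissible. Suppose that excitatory networks ignite them along a sequence $g\uparrow g_N^*$. Number the nodes by phase, and use the notation of the proof of Theorem 1.

The product $\Pi$ increases strictly with $\eta$. It exceeds $1$ at the ignition value of $\eta$, and it tends to $1$ at $\eta_0$. Hence $\eta\to\eta_0$, $v\to0$ and $\Pi\to1$. By (5), eventually no proper subset of the phases is admissible. So all the $\zeta_j$ are vertices of their convex hull.

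The numbers $R_jf(g_j)$ exceed $1$ and their product tends to $1$, so each tends to $1$. After rescaling, the polygon therefore converges to one with
$$\zeta_{j+1}-\zeta_j=(i-\eta_0)\,\zeta_j\,\sin g_j/f(g_j).$$
Consecutive edges of the limit turn by $g_j\in(0,\pi)$, so it is strictly convex.

The left side of (8) tends to zero, which forces $c_{jl}\to0$ for $l\ne j,j+1$. The ratios $\xi_l/\xi_j=|\zeta_j/\zeta_l|$ have positive limits, so $C_{jl}\to0$ as well. The equation $Cw=iw$ then gives $C_{j,j+1}\to1/\sin g_j$ and $C_{jj}\to-\cot g_j$.

Thus $C$ has an eigenvalue converging to a point that satisfies (15). Since $d(vb)/v\to\eta_0b$ locally uniformly in $b\ge0$, Lemma 1 shows that $J_0$ eventually has an eigenvalue with positive real part. This contradicts ignition. ∎
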